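# Global Maximum Likelihood for the Gated Choice Model on Sparse Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnaudo, Bennouna and Martin (2026) turn the explanations of an LLM judge into feature scores through a choice model with a non-concave likelihood. They prove that a consistent *local* maximizer exists when there is one feature and every pair of items is compared. We prove that the *global* maximizer is unique and uniformly consistent, for any number of features sharing a position bias, on every comparison graph whose degree-weighted spectral gap is at least logarithmic in the number of verdicts. On expanders the score error is minimax optimal, and of order $n\log n$ comparisons replace the earlier $n^2$. In the dense design, the error of the two bias parameters falls from $\sqrt{\log n/n}$ to $\sqrt{\log n}/n$, and the earlier assumption on the Fisher information is no longer needed. The likelihood can have exponentially many spurious local maximizers, yet three convex programs find the global one.

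## 1 Introduction

Picture a hiring committee with a thousand cover letters. It has an LLM compare each letter with a few dozen others and name the features on which they differ, and it then fits a score to every letter on every feature. Before trusting these scores, the committee needs to know that so few comparisons can suffice, and that the best fit to the data is close to the truth.

Arnaudo, Bennouna and Martin (2026), henceforth ABM, proposed this pipeline and the statistical model behind it. Their main theorem treats a single feature and requires all pairs to be compared. It produces a maximizer of the likelihood within a shrinking neighborhood of the unknown truth, and leaves open whether a distant point fits better. The obstacle is that a single comparison can contribute negative curvature.

**Contributions.** We analyze the estimator that ABM define: the global optimizer, with many features and an optional ridge penalty. Theorem 1 shows that it is uniformly consistent on general sparse graphs, with a faster rate for the bias parameters. Theorem 2 adds comparison-level covariates. We also show that spurious local maximizers exist (Proposition 1), that they can be avoided by convex optimization (Corollary 1), and that the rates are sharp on expanders (Proposition 2).

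The proof has two stages. The first constructs a local optimizer and separates its fluctuation from its mean. The negative curvature averages out of the equation for the mean, leaving an electrical network with positive conductances. The second stage excludes every competitor, using a deviation bound that is proportional to the competitor's own distance from the optimizer.

## 2 Related work

**Bradley–Terry theory.** Uniform consistency goes back to Simons and Yao (1999), and optimal rates on Erdős–Rényi graphs to Chen et al. (2019, 2022). Chen (2023) related entrywise errors to effective resistances $R_{ij}$. On arbitrary graphs with algebraic connectivity $\lambda_2$, Yang and Ma (2026) obtain the error $\log^{3/2}n/\sqrt{\lambda_2}$. Han, Luo and Xu (2026) obtain $\sqrt{R_{ij}\log n}+\log^2n/\lambda_2$ when $\lambda_2\gg\log^2n$. Our bound has the latter form. On regular graphs with polynomially many verdicts, it has one logarithm fewer in both the remainder and the hypothesis.

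**Ties and covariates.** Han, Xu and Chen (2023) and Han, Tang and Xu (2024) cover log-concave comparison models, including the classical models with ties. Yan (2025) adds covariates to Bradley–Terry and finds an incidental-parameter bias in their coefficients. Our assumption A4 is an $\ell_1$ version of his design condition. All these works concern concave log-likelihoods, for which local and global optimality coincide.

**Borrowed techniques.** The decomposition of the Hessian into its mean and a signed fluctuation follows ABM. Han, Luo and Xu (2026) also localize through a surrogate likelihood, and our Lemma 4 extends their truncation argument for voltages. Bounding fluctuations by the sensitivity to each edge is standard in stochastic homogenization (Gloria and Otto, 2011). Lemma 6 resembles the sparsification bounds of Jambulapati et al. (2023), and its proof uses the firm thresholding map of Gao and Bruce (1997).

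## 3 Method

**Statistical choice model.** There are $n\ge3$ items, $K$ features and $N$ comparisons, which form a connected multigraph. In comparison $e=(i,j)$, item $i$ is shown first, and we write $\Delta_eu=u_i-u_j$. Feature $k$ has a score vector $s_k\in\mathbb R^n$ with $\mathbf 1^\top s_k=0$. The $M=NK$ verdicts $T_{e,k}\in\{-1,0,1\}$ are independent, with

$$
\mathbb P(T_{e,k}\ne0)=\sigma\big(f(\Delta_es_k)+\gamma_k\big),\qquad
\mathbb P(T_{e,k}=1\mid T_{e,k}\ne0)=\sigma(\Delta_es_k+\beta).
$$

Here $\sigma$ is the logistic function, and ABM take $f=\log(2\cosh)$. The first probability is the *gate* and the second is the *direction*.

**Parameter estimation.** Let $\mathcal L_\lambda(\theta)$ be the negative log-likelihood of $\theta=((s_k),(\gamma_k),\beta)$ plus $\frac\lambda2\sum_k\|s_k\|_2^2$, with $\lambda\ge0$. We minimize it with no constraint other than centering. Stars denote true values.

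**Comparison graph.** Let $L$ be the Laplacian, $R_{ij}$ the effective resistance, $d_i$ the degrees and $\bar d=2N/n$. Put $\pi_i=\max(1,d_i/\bar d)$, and let $\Lambda$ be the largest number such that

$$
u^\top Lu\ \ge\ \Lambda\min_{t\in\mathbb R}\sum_i\pi_i(u_i-t)^2\qquad\text{for all }u\in\mathbb R^n .
$$

Thus $\lambda_2(L)\,\bar d/d_{\max}\le\Lambda\le\lambda_2(L)$, with equality on regular graphs. Set

$$
\varepsilon=\sqrt{\frac{\log M}{\Lambda}},\qquad r=\sqrt{\frac{n}{N\Lambda}} .
$$

We call a design *dense* if every pair is compared between $1$ and $m^*$ times.

**Theoretical guarantees.**

**Theorem 1 (Global MLE and uniform consistency, general designs).** *Let $f$ be $C^3$, and let $\|s_k^*\|_\infty$, $|\gamma_k^*|$, $|\beta^*|$ and $\lambda$ be at most $\kappa$. Suppose that presentation orders are chosen by independent fair coins, or that the design is dense with arbitrary orders. For every $A\ge1$ there are constants $C_0,C$, depending only on $A,\kappa,f$ (and on $m^*$ in the second case), with the following property.*

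*If $\Lambda\ge C_0\log M$, then with probability at least $1-M^{-A}$ the function $\mathcal L_\lambda$ has a unique global minimizer $\hat\theta$, and for all $i,j,k$,*

$$
\big|(\hat s_{k,i}-\hat s_{k,j})-(s^*_{k,i}-s^*_{k,j})\big|\le C\Big(\sqrt{R_{ij}\log M}+\frac{\log n}{\Lambda}\Big),\qquad \|\hat s_k-s_k^*\|_\infty\le C\varepsilon, \tag{1}
$$

$$
|\hat\gamma_k-\gamma_k^*|\le C\Big(\sqrt{\frac{\log M}{N}}+r\Big),\qquad
|\hat\beta-\beta^*|\le C\Big(\sqrt{\frac{\log M}{NK}}+r\Big). \tag{2}
$$

*Moreover, $\hat\theta$ is the only stationary point in an $\ell_\infty$ ball of constant radius around $\theta^*$.*

A dense design has $\Lambda\ge n/m^*$ and $N\asymp n^2$. With $K=1$ and $\lambda=0$, Theorem 1 therefore contains Theorem 1 of ABM. It drops their information assumption, identifies their local MLE as the global one, and gives the rate $\sqrt{\log n}/n$ in (2).

The experiments of ABM use unions of $d$ perfect matchings. For independent uniform matchings, the matrix Chernoff bound (Tropp, 2012) gives $\Lambda\ge d/2$ with probability at least $1-ne^{-d/16}$. The theorem then applies once $d\gtrsim\log M$.

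**Computing the estimator.** Local optimality alone does not imply accuracy.

**Proposition 1 (Spurious maximizers).** *Let $K=1$, $\lambda=0$ and $f=\log(2\cosh)$. There are a constant $\alpha>0$, dense designs with fixed $m^*$, and bounded true parameters for which, with probability tending to one, the likelihood has at least $2^{\lfloor\alpha n\rfloor}-1$ local maximizers that each give the wrong sign to a true score gap of $6$.*

Nevertheless, the following procedure returns $\hat\theta$ with high probability, and each step is then a convex program (Corollary 1).

1. Minimize the direction part of the loss plus the ridge penalty, obtaining $(\check s_k)$ and $\check\beta$.
2. With these scores fixed, minimize the gate part, obtaining $(\check\gamma_k)$.
3. Minimize $\mathcal L_\lambda$ subject to $\|(\Delta_e(s_k-\check s_k),\gamma_k-\check\gamma_k,\beta-\check\beta)\|_2\le\sqrt\varepsilon$ for all $e,k$.

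**Sharpness of the rates.**

**Proposition 2 (Lower bounds).** *Let $K=1$, $f=\log(2\cosh)$ and $\kappa=1$, and let $n$ be large. There are constants $c,C>0$ such that:*

*(a) On any design, every estimator of $s^*$ has $\ell_\infty$ error at least $c\min(1,\sqrt{\log n/\bar d})$ with probability at least $1/2$ for some truth.*

*(b) Every estimator of $\gamma^*$, or of $\beta^*$, has error at least $c\sqrt{\log N/N}$ with probability at least $N^{-1/2}/4$ for some truth.*

*(c) In Theorem 1, take $\theta^*=0$, $\lambda=0$ and $\log N=o(n)$. With probability tending to one, $\hat\gamma\le-cn/N+C\sqrt{\log N/N}$.*

Suppose $\Lambda\asymp\bar d$ and $M$ is polynomial in $n$. Then (a) shows that the uniform rate in (1) is optimal and that logarithmic degree is necessary. Here $r\asymp n/N$, so (c) shows that $r$ cannot be removed from the bound on $\hat\gamma$.

## 4 Conclusion

The gated likelihood can have exponentially many local maxima, but its global maximum is accurate and computable with logarithmically many comparisons per item. Like ABM, we assume a correctly specified model with bounded parameters. We have not optimized the constants, and we claim optimality of the rates only when $\Lambda\asymp\bar d$.

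## A Statistical Model Theory

### A.1 Model, likelihood and information

We allow fixed covariates $Y_e\in\mathbb R^{p_\gamma}$ and $Z_e\in\mathbb R^{p_\beta}$. Section 3 is the case $Y_e=Z_e=1$. For an observation $o=(e,k)$, the two predictors are

$$
\eta_o=f(\Delta_es_k)+Y_e^\top\gamma_k,\qquad \vartheta_o=\Delta_es_k+Z_e^\top\beta .
$$

Its loss is $\ell_o=\ell_o^{\rm g}+\ell_o^{\rm d}$, where

$$
\ell_o^{\rm g}=\log\big(1+e^{(1-2|T_o|)\eta_o}\big),\qquad \ell_o^{\rm d}=|T_o|\log\big(1+e^{-T_o\vartheta_o}\big).
$$

Write a displacement of the parameter as $h=((u_k),(a_k),b)$, with each $u_k$ centered. Put $v_k=(a_k,b)$ and $X_oh=(\Delta_eu_k,v_k)$. We view $\ell_o$ as a function of $x=X_o(\theta-\theta^*)$, with gradient $\ell_o'$ and Hessian $\ell_o''$. Then $\mathbb E\ell_o'(0)=0$, and $I_o=\mathbb E\ell_o''(0)$ satisfies, for $x=(x_1,a,b)$,

$$
x^\top I_ox=\sigma'(\eta_o^*)\big(f'(\Delta_es_k^*)x_1+Y_e^\top a\big)^2+\sigma(\eta_o^*)\sigma'(\vartheta_o^*)\big(x_1+Z_e^\top b\big)^2. \tag{3}
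$$

### A.2 Notation and external tools

Single bars denote Euclidean norms. Displacements carry the norms

$$
\|h\|^2=\sum_o|X_oh|^2=\sum_k\big(u_k^\top Lu_k+N|v_k|^2\big),\qquad \|h\|_{\max}=\max_o|X_oh| .
$$

Gradients in $h$ and adjoints refer to the first norm, so $\sum_oX_o^*X_o=\mathrm{Id}$. The Fisher information is $\mathcal I=\sum_oX_o^*I_oX_o$.

For $o=(e,k)$ and $e=(i,j)$, write $R_o=R_e=R_{ij}$. Since $R_{ij}=\max_u(u_i-u_j)^2/u^\top Lu$ and $\Lambda\le\lambda_2(L)\le2N/(n-1)$,

$$
\frac1N\le R_{ij}\le\frac2\Lambda,\qquad \|X_o\|^2\le R_o,\qquad N\ge\frac{n\Lambda}4,\qquad r\le\frac2\Lambda .
$$

For a vertex set $S$, we also have $\sum_{e\subset S}R_e\le|S|$. Indeed, this sum is $\operatorname{tr}(L^+L_S)$, where the induced Laplacian $L_S\preceq L$ has rank at most $|S|$. In particular, $\sum_eR_e^2\le2n/\Lambda$.

Let $\omega(t)=\min(|t|,1)$, and let $\rho(x)=\int_0^{|x|}\omega$ be the Huber function. It is convex and satisfies

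$$
\rho(x)\le\min(x^2,|x|)\le2\rho(x),\qquad \rho(x+y)\le2\rho(x)+2\rho(y).
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

Besides Hoeffding's inequality, we use four standard results.

**Fact 1 (Matrix Bernstein; Tropp, 2012).** For independent, centered, symmetric $m\times m$ matrices with $\|E_o\|\le R$ and $\|\sum\mathbb EE_o^2\|\le\nu$, we have $\mathbb P(\|\sum E_o\|\ge t)\le2m\exp(-t^2/(2\nu+2Rt/3))$.

**Fact 2 (Boucheron et al., 2013, Theorems 3.1 and 6.6).** For a function $F$ of the independent verdicts, let
$$V_F=\sum_o\max_t\big(F(T)-F(T^{o\to t})\big)_+^2,$$
where $T^{o\to t}$ has $T_o$ replaced by $t$. Then $\operatorname{Var}F\le\mathbb EV_F$. For $\mu\ge0$, also $\operatorname{Ent}(e^{\mu F})\le\frac{\mu^2}2\mathbb E[V_Fe^{\mu F}]$, where $\operatorname{Ent}U=\mathbb E[U\log U]-\mathbb EU\log\mathbb EU$.

**Fact 3 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** Let $\varphi_e$ be independent random $1$-Lipschitz functions vanishing at $0$, and let $\xi_e$ be independent uniform signs. For bounded $U\subset\mathbb R^N$ and $q\ge1$,
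$$
\Big\|\sup_{y\in U}\Big|\sum_e(\varphi_e-\mathbb E\varphi_e)(y_e)\Big|\Big\|_{L^q}\le4\Big\|\sup_{y\in U}\Big|\sum_e\xi_ey_e\Big|\Big\|_{L^q}.
$$

**Fact 4 (Fano; Bretagnolle–Huber; see Tsybakov, 2009, Chapter 2).** If $m$ laws each have Kullback–Leibler divergence at most $D$ from a common law, every test among them has worst-case error at least $1-(D+\log2)/\log m$. For two laws at divergence $D$, the worst-case error is at least $e^{-D}/4$.

### A.3 Assumptions and the curvature floor

**A1 (Connectivity).** $\Lambda\ge C_0\log M$.

**A2 (Boundedness).** $f$ is $C^3$, and $\|s_k^*\|_\infty,|\gamma_k^*|,|\beta^*|,|Y_e|,|Z_e|,\lambda\le\kappa$.

**A3 (Information).** For all $k,u,v$,
$$Q_k(u,v):=\sum_e(\Delta_eu,v)^\top I_{e,k}(\Delta_eu,v)\ge c_0N|v|^2 .$$

**A4 (Design).** For all $u,a,b$,
$$\sum_e|Y_e^\top a|\ge c_0N|a|,\qquad \sum_e|\Delta_eu+Z_e^\top b|\ge c_0N|b| .$$

A3 is ABM's efficient information floor, and it suffices for the local statement. The global statement uses A4, which involves no unknown parameter.

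We assume A1 and A2 through Section A.8. Constants $c,C$ may depend on $A,\kappa,c_0,f,p_\gamma,p_\beta$, but never on $C_0$. We choose $C_0$ last, so $\varepsilon$, $1/\Lambda$ and $1/M$ are as small as needed, and $n\le N$. Since $A$ is arbitrary, we increase it without comment before union bounds over features or finitely many events.

**Lemma 1 (Curvature floor).** *A4 implies A3, with a smaller constant. Under A3 there is $c_1>0$ such that $\mathcal I\succeq c_1\mathrm{Id}$ and $(I_o)_{11}\ge c_1$ for all $o$.*

*Proof.* Under A4, Cauchy–Schwarz and (3) give
$$N|b|^2\le C\sum_e(\Delta_eu+Z_e^\top b)^2\le CQ_k .$$
Hence $u^\top Lu\le CQ_k$. The first term of (3) then gives $N|a|^2\le C\sum_e(Y_e^\top a)^2\le CQ_k$, which proves A3.

The second term of (3) gives $(I_o)_{11}\ge c$. Under A3,
$$c\,u^\top Lu\le Q_k(u,0)\le2Q_k(u,v)+2Q_k(0,v)\le CQ_k(u,v).$$
Combine this with A3 and sum over $k$. ∎

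**Lemma 2 (Presentation order).** *Let $Y_e=Z_e=1$. In a dense design, A4 holds with $c_0=1/(3m^*)$. On any graph with random presentation orders, it holds with $c_0=1/4$ with probability at least $1-3^ne^{-N/8}$.*

*Proof.* By homogeneity, we need only bound $\sum_e|\Delta_eu+1|$ from below.

In a dense design, keep one comparison per pair. Around any triangle, the signed sum of the three terms $\Delta_eu+1$ is an odd integer, so their absolute values sum to at least $1$. Each pair lies in $n-2$ triangles. The total is therefore at least $\binom n2/3\ge N/(3m^*)$.

For random orders, replacing $u_i$ by $\lfloor u_i+t\rfloor$, with $t$ uniform on $[0,1]$, preserves each $|\Delta_eu+1|$ in expectation. So it suffices to treat integer $u$. Fix $u$ modulo $3$. At most one of the two orders of a comparison gives $\Delta_eu+1\equiv0$. By Hoeffding's inequality, at least $N/4$ terms are nonzero modulo $3$, except with probability $e^{-N/8}$. There are $3^n$ residue vectors. ∎

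### A.4 Graph estimates

Say that $u$ has *median zero* if $\{u>0\}$ and $\{u<0\}$ each carry at most half of the total weight $\pi$.

**Lemma 3 (Poincaré inequalities).** *If $u$ has median zero, then*
$$
\sum_i\pi_iu_i^2\le\frac2\Lambda\sum_e(\Delta_eu)^2,\qquad \sum_i\rho(u_i)\le\frac8\Lambda\sum_e\rho(\Delta_eu).
$$

*Proof.* If the support of $w$ carries at most half the weight, Cauchy–Schwarz gives $\min_t\sum_i\pi_i(w_i-t)^2\ge\frac12\sum_i\pi_iw_i^2$. Applying this to $u_+$ and $u_-$ proves the first inequality.

For the second, let $w^{(l)}=\min((u-l)_+,1)$ for integers $l\ge0$. Then
$$\sum_l(w_i^{(l)})^2\ge\rho((u_i)_+),\qquad \sum_l(\Delta_ew^{(l)})^2\le\omega(\Delta_eu)|\Delta_eu|\le2\rho(\Delta_eu).$$
Sum the first inequality over the $w^{(l)}$, and repeat with $-u$. ∎

**Lemma 4 (Voltages).** *Let $w_e\in[c,C]$. Let $\phi$ have median zero and satisfy $\sum_ew_e\Delta_e\phi\,\Delta_eu=u_i-u_j$ for all $u$. Then*
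$$
\|\phi\|_1+\sum_e(R_e+r)|\Delta_e\phi|\le\frac{C\log n}\Lambda .
$$

*Proof.* Let $\phi^t$ be $\phi$ clipped to $[-t,t]$. Taking $u=\phi^t$ and then applying Lemma 3 gives

$$
\sum_e(\Delta_e\phi^t)^2\le Ct,\qquad \pi\{|\phi|\ge t\}\le\frac C{\Lambda t}. \tag{4}
$$

All vertex weights are at least $1$, so $\|\phi\|_\infty\le C/\Lambda$ and
$$\|\phi\|_1\le\int_0^{C/\Lambda}\min\Big(n,\frac C{\Lambda t}\Big)dt\le \frac{C\log n}\Lambda .$$

Let $m_e$ be the larger value of $|\phi|$ at the ends of $e$, and put $t_0=1/(n\Lambda)$. Since $\sum_e(R_e+r)^2\le6n/\Lambda$, Cauchy–Schwarz and (4) show that the edges with $m_e\le t_0$ contribute at most $C/\Lambda$.

The other edges fall into $O(\log n)$ classes $t/2<m_e\le t$, with $t=2^lt_0$. Within a class, $\Delta_e\phi=\Delta_e\phi^t$. Its edges with $|\Delta_e\phi|\ge t/4$ satisfy $\sum|\Delta_e\phi|\le C$ by (4), and so contribute at most $C/\Lambda$. Its remaining edges lie inside $S=\{|\phi|\ge t/4\}$. This set contains at most $\bar d\,\pi(S)/2$ edges, whence
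$$
\sum_{e\subset S}(R_e^2+r^2)\le\frac{2|S|+\pi(S)}\Lambda\le\frac C{\Lambda^2t}.
$$
By Cauchy–Schwarz and (4), these edges also contribute at most $C/\Lambda$. ∎

### A.5 Concentration

**Lemma 5 (Concentration with an exceptional set).** *If $\nu>0$ and $\mathbb P(V_F>\nu^2)\le M^{-32A-1}$, then*
$$\mathbb P\big(F\ge\operatorname{med}F+4\nu\sqrt{A\log M}\big)\le M^{-A}.$$

*Proof.* Rescale so that $\nu=1$. Put $z=4\sqrt{A\log M}\ge4$ and $G=\min((F-\operatorname{med}F)_+,z)$. Then $V_G\le\min(V_F,Mz^2)$. For $0\le\mu\le z$,
$$
\mathbb E[V_Ge^{\mu G}]\le\mathbb Ee^{\mu G}+z^2e^{z^2}e^{-2z^2}\le2\,\mathbb Ee^{\mu G}.
$$
By Fact 2, $\operatorname{Var}G\le2$. As $\mathbb P(G=0)\ge1/2$, it follows that $\mathbb EG\le2\le z/2$.

The entropy bound in Fact 2 gives $\frac d{d\mu}(\mu^{-1}\log\mathbb Ee^{\mu G})\le1$. Hence $\mathbb Ee^{\mu(G-\mathbb EG)}\le e^{\mu^2}$. Taking $\mu=z/4$ yields $\mathbb P(G\ge z)\le e^{-z^2/16}=M^{-A}$. ∎

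The next lemma takes the place of concavity. Define the energy
$$\mathcal E(u,v)=\sum_e\rho(\Delta_eu)+N|v|^2 .$$

**Lemma 6 (Uniform relative deviation).** *Fix a constant $B$. Let $D_e(x_1,v)$ be independent mean-zero random functions on the strip $|v|\le B$. Suppose that $D_e(0)=0$, $D_e'(0)=0$, and the first and second derivatives are bounded by a constant. With probability at least $1-M^{-A}$,*
$$
\Big|\sum_eD_e(\Delta_eu,v)\Big|\le C\varepsilon\,\mathcal E(u,v)+CM^{-2}
$$
*for all $|v|\le B$ and all $u$ with $\max u-\min u\le M^2$.*

*Proof.* *Step 1: a bound for sparse vectors.* Consider a nonempty vertex set $S$, and vectors $w\in[-M^2,M^2]^n$ and $\xi\in\{0,\pm1\}^n$ supported on $S$. We claim that with probability at least $1-M^{-A}/2$, simultaneously for all $S,w,\xi,v$,

$$
\Big|\sum_e\partial_1D_e(\Delta_ew,v)\Delta_e\xi\Big|\le C\Big(|S|\log M\sum_e\big(\omega(\Delta_ew)^2+|v|^2\big)(\Delta_e\xi)^2\Big)^{1/2}+CM^{-4}. \tag{5}
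$$

Indeed, $|\partial_1D_e(x_1,v)|\le C(\omega(x_1)+|v|)$. Restrict $(w,v)$ to a net of mesh $M^{-7}$. There are then at most $M^{Cj}$ choices with $|S|=j$, so Hoeffding's inequality and a union bound prove (5) on the net. Both sides are $CM^2$-Lipschitz in $(w,v)$ for the sup norm, which extends (5) off the net.

The same argument, with $|D_e(0,v)|\le C|v|^2$, gives
$$\Big|\sum_eD_e(0,v)\Big|\le C|v|^2\sqrt{N\log M}+CM^{-4}\le C\varepsilon N|v|^2+CM^{-4}.$$

*Step 2: a path from $u$ to $0$.* Shift $u$ to have median zero. For $t>0$, define
$$
u_i^t=\operatorname{sgn}(u_i)\min\big(|u_i|,\,2(|u_i|-t)_+\big),\qquad \xi_i^t=\operatorname{sgn}(u_i)\mathbf 1\{t<|u_i|<2t\}.
$$
Both vectors are supported on $S_t=\{|u|>t\}$. Moreover, $|\Delta_eu^t|\le2|\Delta_eu|$, and $\partial_tu^t=-2\xi^t$ for almost every $t$. Therefore

$$
\sum_e\big[D_e(\Delta_eu,v)-D_e(0,v)\big]=2\int_0^{\|u\|_\infty}\sum_e\partial_1D_e(\Delta_eu^t,v)\,\Delta_e\xi^t\,dt. \tag{6}
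$$

*Step 3: integration.* Each coordinate moves only while $t$ doubles, so $\int(\Delta_e\xi^t)^2dt/t\le4\log2$. Next, $\xi^t$ is the difference of $\operatorname{sgn}(u)\mathbf 1\{|u|>t\}$ and $\operatorname{sgn}(u)\mathbf 1\{|u|\ge2t\}$. This gives $\int|\Delta_e\xi^t|\,dt\le\frac32|\Delta_eu|$. Since $|\Delta_e\xi^t|\le2$ and $1/\omega(t)\le1+1/t$,
$$
\int_0^\infty\frac{(\Delta_e\xi^t)^2}{\omega(t)}\,dt\le3(1+|\Delta_eu|).
$$
Lemma 3 gives
$$\int_0^\infty|S_t|\,\omega(t)\,dt=\sum_i\rho(u_i)\le\frac8\Lambda\,\mathcal E(u,v).$$
Finally, $(\omega(x)^2+|v|^2)(1+|x|)\le C(\rho(x)+|v|^2)$ when $|v|\le B$. Insert (5) in (6) and apply Cauchy–Schwarz in $t$ with weight $\omega(t)$. The absolute value of (6) is at most
$$C\sqrt{\log M}\,\sqrt{\mathcal E/\Lambda}\,\sqrt{\mathcal E}+CM^{-2}=C\varepsilon\mathcal E+CM^{-2}.\qquad∎$$

### A.6 Stage 1: the local estimator and its rates

This section assumes A3. It uses only the following properties of the losses: each $\ell_o$ depends on $T_o$ alone, its first three derivatives are bounded on $|x|\le1$, $\mathbb E\ell_o'(0)=0$, and the floors of Lemma 1 hold.

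**A surrogate objective.** Let $P_o$ be the second-order Taylor polynomial of $\ell_o$ at $0$. For $\tau\in[0,1]$ and a constant $\delta\le1/2$, put
$$
\tilde\ell_o(x)=P_o(x)+\chi(|x|/\delta)\big(\ell_o(x)-P_o(x)\big)-(1-\tau)\,\ell_o'(0)^\top x,
$$
$$
\tilde{\mathcal L}(h)=\sum_o\tilde\ell_o(X_oh)+\frac\lambda2\sum_k\|\tau s_k^*+u_k\|_2^2 .
$$
At $\tau=1$, we have $\tilde{\mathcal L}(h)=\mathcal L_\lambda(\theta^*+h)$ on $\mathcal N=\{\|h\|_{\max}\le\delta\}$. At $\tau=0$, the origin is stationary.

By Taylor's theorem, the third derivatives of $\tilde\ell_o$ are bounded everywhere, and $\|\tilde\ell_o''(x)-\ell_o''(0)\|\le C\delta$ with $C$ independent of $\delta$. Fix $\delta$ so that this is at most $c_1/4$. Define
$$E=\sum_oX_o^*(\ell_o''(0)-I_o)X_o,\qquad \mathcal G=\{\|E\|\le c_1/8\},\qquad \mathcal G'=\{\|E\|\le c_1/4\}.$$
Fact 1 applies to $E$ with $R,\nu\le C/\Lambda$, so $\mathbb P(\mathcal G^c)\le CMe^{-c\Lambda}$. Changing one verdict moves $E$ by at most $C/\Lambda$, and so maps $\mathcal G$ into $\mathcal G'$.

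On $\mathcal G'$, the Hessian of $\tilde{\mathcal L}$ is at least $c_1/2$ everywhere. Let $\hat h$ be its minimizer on this event, and let $\hat h=0$ otherwise. Then $\hat h$ is continuous in $\tau$, and
$$\|\hat h\|\le C\|\nabla\tilde{\mathcal L}(0)\|\le C\sqrt M .$$
Put $W=\|\hat h\|_{\max}$.

**Lemma 7 (Sensitivity).** *For each $o$, let $h^o$ be the value of $\hat h$ after $T_o$ is replaced by an arbitrary verdict. On $\mathcal G\cap\{W\le2\}$,*
$$
\|h^o-\hat h\|\le C\sqrt{R_o},\qquad \sum_o\langle\psi,h^o-\hat h\rangle^2\le C\|\psi\|^2\quad\text{for all }\psi .
$$
*On all of $\mathcal G$, we have $V_{\min(W,1)}\le C/\Lambda$.*

*Proof.* Write $y^o=h^o-\hat h$. The gradient of the modified objective at $\hat h$ has the form $X_o^*z$ with $|z|\le C$. Strong convexity gives $\|y^o\|\le C\sqrt{R_o}$, hence $\|y^o\|_{\max}\le C/\Lambda\le1$. This step needs only that $W\le2$ and that both data sets lie in $\mathcal G'$.

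It follows that $\nabla\tilde{\mathcal L}(h^o)=X_o^*z_o$ with $|z_o|\le C$. Expand this gradient around $\hat h$. With $J=\nabla^2\tilde{\mathcal L}(\hat h)$ and $\phi=J^{-1}\psi$,

$$
\big|\langle\psi,y^o\rangle-z_o^\top X_o\phi\big|\le C\sum_{o'}U_{oo'}|X_{o'}\phi|,\qquad U_{oo'}=|X_{o'}y^o|^2. \tag{7}
$$

Let $\Gamma=\max_{\|\psi\|=1}\sum_o\langle\psi,y^o\rangle^2$. The row sums of $U$ are $\|y^o\|^2\le C/\Lambda$. Its column sums are at most $C\Gamma\|X_{o'}\|^2\le C\Gamma/\Lambda$. By the Schur test, $\|U\|\le C\sqrt\Gamma/\Lambda$. Taking $\ell_2$ norms over $o$ in (7) gives
$$\sqrt\Gamma\le C+C\sqrt\Gamma/\Lambda,$$
so $\Gamma\le C$.

For the last claim, suppose first that $W\le2$. Choose $o'$ and a unit vector $z$ with $W=z^\top X_{o'}\hat h$. Replacing $T_o$ lowers $W$ by at most $|\langle X_{o'}^*z,y^o\rangle|$, and $\|X_{o'}^*z\|^2\le2/\Lambda$. The claim follows from $\Gamma\le C$.

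If $W>2$, no single replacement can bring $W$ below $1$. Otherwise the first step, with the two data sets exchanged, would give $W\le2$. Hence $V_{\min(W,1)}=0$ in this case. ∎

Let $\mathcal B=\mathcal G^c\cup\{W\ge1\}$.

**Lemma 8 (Variance and bias).** *Suppose $\mathbb P(\mathcal B)\le M^{-3}$. Then $\operatorname{Var}\langle\psi,\hat h\rangle\le C\|\psi\|^2$ for all $\psi$. The components of $\bar h=\mathbb E\hat h$ satisfy*
$$|\bar v_k|\le Cr,\qquad \|\bar u_k\|_\infty\le C\log n/\Lambda .$$

*Proof.* For $F=\langle\psi,\hat h\rangle$, Lemma 7 gives $V_F\le C\|\psi\|^2$ off $\mathcal B$. Also $V_F\le CM^2\|\psi\|^2$ always. Fact 2 yields the variance bound. In particular, $\mathbb E|X_o(\hat h-\bar h)|^2\le CR_o$.

*Step 1: the equation for the mean.* For deterministic $x$, let $G_o(x)=\mathbb E\tilde\ell_o'(x)$. Form $h^o$ using an independent copy of $T_o$. Then $h^o$ is independent of $T_o$ and has the law of $\hat h$. By Lemma 7,
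$$\mathbb E|X_o(h^o-\hat h)|\le CR_o+CM^{-5/2}\le CR_o .$$
Since $\tilde\ell_o'$ and $G_o'$ are Lipschitz,
$$
\mathbb E\tilde\ell_o'(X_o\hat h)=\mathbb EG_o(X_o\hat h)+O(R_o)=G_o(X_o\bar h)+O(R_o).
$$
As $G_o(0)=0$, we can write $G_o(X_o\bar h)=\bar I_oX_o\bar h$, where $\bar I_o=\int_0^1G_o'(tX_o\bar h)\,dt$ satisfies $\|\bar I_o-I_o\|\le c_1/4$.

The gradient $\nabla\tilde{\mathcal L}(\hat h)$ vanishes on $\mathcal G'$ and has norm at most $C\sqrt M$ elsewhere. Its mean $g$ therefore equals $\sum_oX_o^*(X_og)$ with $|X_og|\le CR_o$. Altogether there are deterministic vectors $q_o$, with $|q_o|\le CR_o$, such that for every $h$,

$$
\sum_o(X_oh)^\top\bar I_oX_o\bar h=\sum_o(X_oh)^\top q_o-\lambda\sum_ku_k^\top(\tau s_k^*+\bar u_k). \tag{8}
$$

*Step 2: the coefficients.* Take $h=\bar h$ in (8). Using $\sum_eR_e^2\le2n/\Lambda$ and $\|\bar u_k\|_2^2\le\bar u_k^\top L\bar u_k/\Lambda$, we obtain $\|\bar h\|\le C\sqrt{Kn/\Lambda}$. Hence $|\bar b|\le\|\bar h\|/\sqrt{NK}\le Cr$.

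Next let $h$ have components $(\bar u_k,\bar a_k)$ for one $k$, and all other components zero. The same estimates give $\|h\|\le C\sqrt{n/\Lambda}+C\sqrt N|\bar b|$. Hence $|\bar a_k|\le Cr$.

*Step 3: the scores.* Fix $k,i,j$. The weights $w_e=(\bar I_{e,k})_{11}$ lie in $[c,C]$. Let $\phi$ be the corresponding voltage from Lemma 4. In (8), take $u_k$ to be $\phi$ minus its mean, and all other components zero. Since $\tau s_k^*+\bar u_k$ is centered,
$$
|\bar u_{k,i}-\bar u_{k,j}|\le C\sum_e(R_e+r)|\Delta_e\phi|+\lambda\|\phi\|_1\big(\kappa+\|\bar u_k\|_\infty\big)\le\frac{C\log n}\Lambda\big(1+\|\bar u_k\|_\infty\big).
$$
The maximum of the left side over $i,j$ is at least $\|\bar u_k\|_\infty$. By A1, the last term can be absorbed. ∎

**Lemma 9 (Local MLE).** *With probability at least $1-M^{-A}$, the function $\mathcal L_\lambda$ is strongly convex on $\theta^*+\mathcal N$ and has a stationary point $\hat\theta$ there that satisfies (1) and (2). In particular, $\|\hat\theta-\theta^*\|_{\max}\le C\varepsilon\le\delta/2$.*

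*Proof.* The function $m(\tau)=\mathbb E\min(W,1)$ is continuous, and $m(0)=0$. Suppose $m(\tau)\le1/4$. Then the median of $\min(W,1)$ is at most $1/2$.

Put $A_1=A+4$. Apply Lemma 5 to $\min(W,1)$ with exponent $32A_1+2$ and $\nu^2=C/\Lambda$. Its hypothesis follows from Lemma 7 and the bound on $\mathbb P(\mathcal G^c)$, and the deviation is $C\varepsilon\le1/2$. We obtain $\mathbb P(\mathcal B)\le M^{-32A_1-1}$.

Lemma 8 now applies, and so does Lemma 5 for $\pm\langle\psi,\hat h\rangle$. A median differs from the mean by at most one standard deviation, so
$$
\mathbb P\big(|\langle\psi,\hat h-\bar h\rangle|>C\|\psi\|\sqrt{\log M}\big)\le2M^{-A_1}.
$$
The functional $u_{k,i}-u_{k,j}$ has norm $\sqrt{R_{ij}}$. The coordinates of $a_k$ and $b$ have norms $N^{-1/2}$ and $(NK)^{-1/2}$. There are at most $CM^2$ such functionals. With Lemma 8, this shows that $\hat h$ obeys the bounds (1) and (2) with probability at least $1-M^{-A}$.

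In particular, $m(\tau)\le C\varepsilon+M^{-A}\le1/8$. Thus $m$ takes no value in $(1/8,1/4]$, and continuity forces $m(1)\le1/8$. The bounds therefore hold at $\tau=1$. Intersect with $\mathcal G$ and take $\hat\theta=\theta^*+\hat h$. ∎

### A.7 Stage 2: global optimality

This section assumes A4. For a constant $B$, let
$$\mathcal K=\Big\{h:\ \sum_e|\Delta_eu_k|\le BN\ \text{ and }\ |v_k|\le B\ \text{ for all }k\Big\}.$$

**Lemma 10 (Coarse confinement).** *There is a constant $B$ such that, with probability at least $1-M^{-A}$, every point outside $\theta^*+\mathcal K$ has a strictly larger value of $\mathcal L_\lambda$ than some point inside.*

*Proof.* We first show that, for all $k,u,a,b$,

$$
\sum_e\big(-T_{e,k}(\Delta_eu+Z_e^\top b)\big)_+\ge c\Big(\sum_e|\Delta_eu|+N|b|\Big),\qquad
\sum_e\big((1-2|T_{e,k}|)Y_e^\top a\big)_+\ge cN|a|. \tag{9}
$$

Every verdict value has probability at least $c$, so A4 gives both inequalities in expectation.

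For the first, normalize $\sum_e|\Delta_eu|+N|b|=1$ and use Fact 3. Decomposing $u$ into level sets bounds the Rademacher supremum by
$$
\max_{1\le|S|\le n/2}\frac{|\sum_e\xi_e\Delta_e\mathbf 1_S|}{|\partial S|}+\frac1N\Big|\sum_e\xi_eZ_e\Big| ,
$$
where $|\partial S|=\mathbf 1_S^\top L\mathbf 1_S\ge\Lambda|S|/2$. By Hoeffding's inequality, the maximum exceeds $t$ with probability at most $\sum_{j\ge1}2n^je^{-t^2\Lambda j/4}$. For $q=(A+2)\log M$, the whole display thus has $L^q$ norm at most $C\varepsilon$. Markov's inequality and a union bound over $k$ prove the first part of (9). The second follows in the same way from $N^{-1}|\sum_e\xi_eY_e|$.

Now write $\mathcal L_\lambda(\theta^*+h)=\sum_k\mathcal L^{(k)}(u_k,a_k,b)$. Since $\log(1+e^y)\ge y_+$, the first part of (9) gives
$$\mathcal L^{(k)}(u,a,b)\ge c\Big(\sum_e|\Delta_eu|+N|b|\Big)-CN .$$
We may restrict attention to $h$ with $\mathcal L_\lambda(\theta^*+h)\le\mathcal L_\lambda(\theta^*)\le CM$. Then $|b|\le C$, and so $\mathcal L^{(k)}(0,0,b)\le C_1N$ for a constant $C_1$.

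Suppose $\mathcal L^{(k)}(u_k,a_k,b)\le C_1N$. Then $\sum_e|\Delta_eu_k|\le CN$. For any $\alpha>0$, all but $\alpha N$ comparisons have $|\Delta_eu_k|\le C/\alpha$, and $f$ is bounded on these. Keeping only their gate losses, the second part of (9) gives
$$C_1N\ge(c-\alpha\kappa)N|a_k|-C_\alpha N .$$
With $\alpha=c/(2\kappa)$, we get $|a_k|\le C$.

Hence, for large $B$, if $h\notin\mathcal K$ then some feature has $\mathcal L^{(k)}>C_1N$. Resetting $(u_k,a_k)$ to zero for every such feature lowers the objective strictly and gives a point of $\mathcal K$. ∎

**Theorem 2 (Joint consistency with covariates).** *Fix $A\ge1$. Assume A1 with $C_0$ sufficiently large, and A2. Each of the following holds with probability at least $1-M^{-A}$.*

*(a) Under A3, $\mathcal L_\lambda$ has exactly one stationary point $\hat\theta$ in $\theta^*+\mathcal N$. It minimizes $\mathcal L_\lambda$ there and satisfies (1) and (2).*

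*(b) Under A4, the same is true, and $\hat\theta$ is the unique global minimizer.*

*Proof.* Part (a) is Lemma 9. By Lemmas 1, 9 and 10, it remains to show that $\mathcal L_\lambda(\theta)>\mathcal L_\lambda(\hat\theta)$ whenever $\theta-\theta^*\in\mathcal K\setminus\mathcal N$. We work on the strip of $x=(x_1,v)$ with $|v|\le B'=B+2$.

*Step 1: a minorant.* For bounded $t$, the divergence from $\mathrm{Ber}(\sigma(t))$ to $\mathrm{Ber}(\sigma(t+y))$ is at least $c\rho(y)$. Indeed, it is convex in $y$, vanishes to first order at $0$, and has curvature at least $c$ on $[-1,1]$. Thus
$$\mathbb E[\ell_o^{\rm d}(x)-\ell_o^{\rm d}(0)]\ge c_2\,\rho(x_1+Z_e^\top b).$$
Choose a constant $H\ge1+\kappa B'$ with $c_2\rho(H-\kappa B')\ge2\log2$, and put
$$
\underline\ell_o(x)=\ell_o^{\rm d}(x)+\chi(x_1/H)\,\ell_o^{\rm g}(x).
$$
Then $\underline\ell_o\le\ell_o$, with equality for $|x_1|\le H$. The first three derivatives of $\underline\ell_o$ are bounded on the strip, however $f$ behaves at infinity. Define
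$$\Psi_o(y,x)=\underline\ell_o(y+x)-\underline\ell_o(y)-\underline\ell_o'(y)^\top x .$$

*Step 2: growth in expectation.* For $|x_1|\le H$, the gate contributes at least $c\rho(\eta_o-\eta_o^*)$ to $\mathbb E\Psi_o(0,x)$. For $|x_1|>H$, it contributes at least $-\mathbb E\ell_o^{\rm g}(0)\ge-\log2$. By the choice of $H$,
$$
\mathbb E\Psi_o(0,x)\ge\frac{c_2}2\rho(x_1+Z_e^\top b)+c\,\rho(\eta_o-\eta_o^*)\mathbf 1\{|x_1|\le H\}.
$$
We recover $b$, $u$ and $a$ from the right side in turn. Jensen's inequality and A4 give
$$\sum_e\rho(\Delta_eu+Z_e^\top b)\ge N\rho(c_0|b|)\ge cN|b|^2 .$$
Next, $\rho(x_1)\le2\rho(x_1+Z_e^\top b)+C|b|^2$. Finally, because $a$ is bounded and $f$ is locally Lipschitz,
$$(Y_e^\top a)^2\le C\rho(\eta_o-\eta_o^*)\mathbf 1\{|x_1|\le H\}+C\rho(x_1).$$
Summing over $e$, for every $k$,

$$
\sum_e\mathbb E\Psi_{e,k}\big(0,(\Delta_eu,v)\big)\ge c\,\mathcal E(u,v). \tag{10}
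$$

*Step 3: comparison with $\hat\theta$.* Let $h=\theta-\hat\theta$ and $\hat x_o=X_o(\hat\theta-\theta^*)$. The components of $h$ satisfy $|v_k|\le B+1$. Since the graph is connected, they also satisfy $\max u_k-\min u_k\le BN+1\le M^2$.

For $y$ between $0$ and $\hat x_o$ and for $x=X_oh$,
$$
|\nabla_y\Psi_o(y,x)|=\big|\underline\ell_o'(y+x)-\underline\ell_o'(y)-\underline\ell_o''(y)x\big|\le C\min(|x|^2,|x|)\le C\big(\rho(x_1)+|v|^2\big).
$$
Moving each base point from $\hat x_o$ to $0$ therefore changes $\sum_o\Psi_o$ by at most $C\varepsilon\sum_k\mathcal E(u_k,v_k)$.

Apply Lemma 6 to $D_e=\Psi_{e,k}(0,\cdot)-\mathbb E\Psi_{e,k}(0,\cdot)$ for every $k$. Stationarity of $\hat\theta$, convexity of the penalty and (10) give
$$
\mathcal L_\lambda(\theta)-\mathcal L_\lambda(\hat\theta)\ \ge\ \sum_o\Psi_o(\hat x_o,X_oh)\ \ge\ (c-C\varepsilon)\sum_k\mathcal E(u_k,v_k)-\frac CM .
$$
Since $\theta-\theta^*\notin\mathcal N$, we have $\|h\|_{\max}\ge\delta/2$. The total energy is then at least $c\delta^2$, and the right side is positive. ∎

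*Proof of Theorem 1.* Lemma 2 supplies A4. For random orders its failure probability is at most $M^{-A-1}$, because $N\ge C_0n\log M/4$. Condition on the orders and apply Theorem 2(b). The set $\mathcal N$ contains the $\ell_\infty$ ball of radius $\delta/3$. ∎

**Remark (A3 does not suffice for part (b)).** Take the complete graph, $K=1$, $f=\log(2\cosh)$, and $s^*=\pm1/2$ on two equal halves. Let $Y_e=1$ and $Z_e=\Delta_es^*$. Substituting $u'=u+bs^*$ in (3) shows that $Q_1\ge c\sum_e(a-bZ_e\tanh Z_e)^2$. This is at least $cN(a^2+b^2)$, so A3 holds. Yet $(s^*,\gamma^*,\beta^*)$ and $(-s^*,\gamma^*,\beta^*+2)$ define the same law.

### A.8 Computation and confidence intervals

**Corollary 1 (Three convex programs).** *Under the hypotheses of Theorem 2(b), with probability at least $1-M^{-A}$, each step of the procedure in Section 3 is convex and the output is $\hat\theta$.*

*Proof.* By the proof of Lemma 1, the losses $\ell_o^{\rm d}$, with $p_\gamma=0$, have the properties listed at the start of Stage 1. They are convex, so the point given by Lemma 9 is their unique global minimizer. Hence $\check s_k$ and $\check\beta$ have error at most $C\varepsilon$ in every coordinate.

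The objective of step 2 is convex in $\gamma_k$. By A4, its Hessian is at least $cN$ on the unit ball around $\gamma_k^*$. By Hoeffding's inequality, its gradient at $\gamma_k^*$ has norm at most $C\sqrt{N\log M}+CN\varepsilon\le CN\varepsilon$. Hence $|\check\gamma_k-\gamma_k^*|\le C\varepsilon$.

For small $\varepsilon$, the convex feasible set of step 3 therefore contains $\hat\theta$ and lies in $\theta^*+\mathcal N$, where $\mathcal L_\lambda$ is strongly convex. ∎

**Corollary 2 (Normality of score gaps).** *In Theorem 2, let $\varepsilon\to0$ and $\Lambda^2R_{ij}/\log^2n\to\infty$. Let $\psi$ represent the functional $u_{k,i}-u_{k,j}$. Then*
$$\frac{\langle\psi,\hat\theta-\theta^*\rangle}{\langle\psi,\mathcal I^{-1}\psi\rangle^{1/2}}\ \Rightarrow\ N(0,1).$$

*Proof.* Take $\tau=1$ and let $h^{\rm lin}=-\mathcal I^{-1}\sum_oX_o^*\ell_o'(0)$. By Lemma 9 and Fact 1, outside an event of probability $M^{-3}$ we have $W,\|E\|\le C\varepsilon$, and hence $\|J-\mathcal I\|\le C\varepsilon$.

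In (7), the right side then has $\ell_2$ norm at most $C\|\psi\|/\Lambda$. The vector $z_o$ is within $C\varepsilon$ of the old value of $\ell_o'(0)$ minus its new value. Thus $F=\langle\psi,\hat h-h^{\rm lin}\rangle$ has $V_F\le C\varepsilon^2\|\psi\|^2$ outside the exceptional event, and $V_F\le CM^2\|\psi\|^2$ always. Fact 2 gives $\operatorname{Var}F=o(\|\psi\|^2)$. Lemma 8 gives $|\mathbb EF|\le C\log n/\Lambda=o(\|\psi\|)$.

Finally, $\langle\psi,h^{\rm lin}\rangle$ has variance $\langle\psi,\mathcal I^{-1}\psi\rangle\asymp\|\psi\|^2$. It is a sum of independent centered terms bounded by $C\|\psi\|/\sqrt\Lambda$, so Lindeberg's theorem applies. ∎

### A.9 Spurious maximizers and lower bounds

*Proof of Proposition 1.* We work modulo shifts of the scores. Give a set $P$ of $\lfloor\alpha n\rfloor$ items the score $6$ and the others the score $0$. Let $\beta^*=0$ and $\gamma^*=-f(6)$. Compare each pair $m$ times in each order.

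Let $\Phi_t(x,a,b)$ be the expected loss, averaged over both orders, of a pair with true gap $t$, fitted gap $x$ and coefficients $(\gamma^*+a,b)$. At the origin, $\Phi_0$ has zero gradient. By (3) and $f'(0)=0$, its Hessian there is $\operatorname{diag}(w_1,w_2,w_3)$ with all $w_l>0$. For $F(x)=\Phi_6(x,0,0)$,
$$
F'(x)=\Big(\frac{\cosh x}{\cosh x+\cosh6}-\frac12\Big)\tanh x+\frac{\sigma(x)-\sigma(6)}2 .
$$
Hence $F'(-6)<0$ and $F'(0)<0<F'(7)$. Numerically, $F'(-2)>0.46-0.44>0$.

For each $U\subseteq P$, consider the box given by
$$s_i\in[-6,-2]\ \ (i\in U),\qquad s_i\in[0,7]\ \ (i\in P\setminus U),\qquad |s_j|,|a|,|b|\le\zeta\ \ (j\notin P),$$
where $\zeta\le1$. Let $G=\mathcal L_0/(2m)+\frac{w_1}2(\sum_{j\notin P}s_j)^2$.

The loss is linear in the empirical verdict frequencies of each ordered pair. Their total variation errors are independent, bounded, and have mean $O(m^{-1/2})$. By Hoeffding's inequality, with probability tending to one, the errors at every item sum to $O(nm^{-1/2})$. Put $\iota=\alpha+m^{-1/2}$. Taylor expansion gives, uniformly over the boxes,
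$$
n^{-1}\partial_{s_i}G=F'(s_i)+O(\zeta+\iota)\quad(i\in P),\qquad n^{-1}\partial_{s_j}G=w_1s_j+O(\zeta^2+\iota)\quad(j\notin P),
$$
$$
\tbinom n2^{-1}(\partial_aG,\partial_bG)=(w_2a,w_3b)+O(\zeta^2+\iota).
$$
Choose $\zeta$ small, and then $\alpha$ and $m$ so that $\iota\le\zeta^2$. The outward derivative of $G$ is then positive on every face of every box. So $G$ attains its minimum over each box at an interior point.

Differentiating along $\mathbf 1$ shows that $\sum_{j\notin P}s_j=0$ at such a point. By shift invariance, it is a local minimizer of $\mathcal L_0$. These points lie in one hyperplane transversal to $\mathbf 1$ and in disjoint boxes, so they are distinct modulo shifts. If $U\ne\emptyset$, the items of $U$ are ranked below all items outside $P$. ∎

*Proof of Proposition 2.* (a) At least $n/2$ items have $d_i\le2\bar d$. For each of them, take $\gamma=\beta=0$ and $s=t(\mathbf 1_{\{i\}}-\mathbf 1/n)$ with $t\le1$. These vectors are at mutual $\ell_\infty$ distance $t$. Their laws have divergence at most $C\bar dt^2$ from the law at $s=0$. Apply Fact 4 with $t$ a small multiple of $\min(1,\sqrt{\log n/\bar d})$.

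(b) Shifting either parameter by a small multiple of $\sqrt{\log N/N}$ gives divergence at most $\frac12\log N$. Apply Fact 4.

(c) At $\theta^*=0$, the derivative of $\mathcal L_0$ in a score direction $u$ is $-\frac12\sum_eT_e\Delta_eu$. Thus $\|\nabla\mathcal L_0(0)\|\ge\frac12|\Pi T|$, where $\Pi$ projects $\mathbb R^N$ onto the $(n-1)$-dimensional space of gap vectors $(\Delta_eu)_e$. The $T_e$ are independent, bounded and centered, with variance $2/3$. Hence $|\Pi T|^2$ has mean $\frac23(n-1)$ and variance $O(n)$.

The Hessian is bounded on $\mathcal N$ and $\nabla\mathcal L_0(\hat\theta)=0$. Therefore $\|\hat\theta\|^2\ge cn$ with probability tending to one. By (2), $N(\hat\gamma^2+\hat\beta^2)\le C(\log N+n/\Lambda)\le cn/2$. It follows that $\sum_e(\Delta_e\hat s)^2\ge cn/2$.

For $|x|\le1$ we have $f(x)\ge f(0)+x^2/4$. The score equation for $\gamma$ and Hoeffding's inequality now give
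$$
N\sigma(f(0)+\hat\gamma)+c'n\le\sum_e\sigma\big(f(\Delta_e\hat s)+\hat\gamma\big)=\sum_e|T_e|\le N\sigma(f(0))+\sqrt{N\log N}.
$$
The mean value theorem finishes the proof. ∎
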